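# Convergence of Jump-diffusion Samplers with Unbounded Intensities: a Sharp Flux Criterion

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The sampler of Grenander and Miller explores a posterior on a countable union of Euclidean spaces by diffusing within models and jumping between them. Their convergence theorem requires Lipschitz drifts and local jumps of bounded, continuous intensity. We assume only locally Lipschitz potentials and locally bounded intensities with a finite positive mean in each model. The jumps need not be reversible. A balanced, connected sampler then either converges in total variation from every point or explodes almost surely.

We determine exactly what can be concluded about this alternative from two summaries: the equilibrium flux between models, and lower bounds $\theta_k\in[0,1)$ on the decorrelation achieved during a stay in model $k$. All samplers with given summaries converge if and only if the model graph carries no flow of a certain kind, called a leak. For nested models the condition is the divergence of an explicit series, with one term for each block of models over which the $\theta_k$ add up to about 1. When $\theta\equiv0$ it is a minimum cut condition. When $\inf\theta_k>0$, each individual sampler converges if and only if the chain defined by its flux is recurrent.

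*Keywords*: EXPLOSION; JUMP-DIFFUSION RANDOM SAMPLING; NON-REVERSIBLE MARKOV PROCESSES; RECURRENCE

## 1. SAMPLING MODELS OF UNKNOWN ORDER

When the number of objects in a picture is unknown, so is the dimension of the parameter that describes them. A sampler for the posterior must then adjust the objects that it has and also change their number. Grenander and Miller (1994) assigned the first task to a Langevin diffusion and the second to jumps. Their theorems 1 and 2 state that, under regularity conditions, the process converges to the posterior provided that the jumps are balanced and connect the models.

Balance and connectedness are indispensable, but the regularity conditions exclude natural algorithms. A newborn object drawn from a Gaussian prior is not a local jump. If every object dies at unit rate, the total intensity is unbounded. Nor can the conditions simply be deleted, because a balanced process may run through infinitely many models in finite time. Our purpose is to find what should replace them.

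### 1.1. Specific Example: Equal Effort for Every Order

Let model $k$ consist of the scenes with $k$ objects, and let $\pi_k$ be its posterior probability. To explore improbable orders as thoroughly as probable ones, we may arrange that in equilibrium there is one birth per unit time out of each model. The mean birth rate in model $k$ is then $1/\pi_k$, and the holding times act as importance weights.

Averaged over the shapes, the order performs a simple random walk, which is recurrent. Yet the shapes can remember the direction of the last jump. Suppose that each model has two wells, that births arrive at and depart from one of them, and that deaths use the other. If the diffusion seldom changes wells before the next jump, births may follow one another for ever. Convergence thus depends on the two parts of the dynamics together.

### 1.2. Convergence via Flux and Mixing

For models nested in this way, let $F_k$ be the equilibrium number of jumps from $k$ to $k+1$ per unit time. Let $1-\theta_k$ bound the maximal correlation between the points at which a stay in model $k$ begins and ends. Divide the models into blocks

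$$B_i=\{k:\ i\le\theta_0+\dots+\theta_k<i+1\},\qquad i=0,1,\dots .$$

Under the local assumptions of Section 2.1, we prove that a balanced, connected sampler converges if

$$\sum_{i\ge0}\ \sup_{k\in B_i}\frac1{F_k}=\infty, \tag{1}$$

where empty blocks contribute 0. If the series converges and every $\theta_k<1$, some smooth, balanced sampler with the same $F$ and $\theta$ explodes. In Section 1.1, condition (1) reads $\sum\theta_k=\infty$. This result is a case of our main theorem, which gives the corresponding criterion on every countable model graph.

### 1.3. Paper Lay-out

Section 2 defines the process and its two summaries and reviews earlier work. Section 3 contains the general theorems and their proofs. Section 4 evaluates the criterion for births and deaths of one or several types of object. Sections 5 and 6 discuss the scope of the results and conclude.

## 2. PROBABILISTIC BACKGROUND

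### 2.1. Configuration Space and Dynamics

Let $K$ be a countable set with at least two elements. Let $\mathcal X$ be the disjoint union of the models $\mathcal X_k=\mathbb R^{n(k)}$, $k\in K$, with $n(k)=0$ allowed. The posterior $\mu$ is a probability measure with density $\exp(-H_k)$ on $\mathcal X_k$. Jumps are specified by a Borel kernel $q(x,dy)=q(x)\,Q(x,dy)$, with $Q$ a Markov kernel. Put $\nu(dx)=q(x)\mu(dx)$, and write $\mu_k,\nu_k$ for restrictions to $\mathcal X_k$. We assume throughout that

**(A1)** each $H_k$ is locally Lipschitz;

**(A2)** $q(x)$ is bounded on bounded subsets of each model, and $0<\nu(\mathcal X_k)<\infty$ for each $k$.

Nothing is assumed uniformly in $k$. Within $\mathcal X_k$ the motion is

$$dY(t)=-\tfrac12\nabla H_k\{Y(t)\}\,dt+dW(t). \tag{2}$$

We use the following standard facts. Equation (2) has a non-explosive weak solution from every point, unique in law. It is $\mu_k$-symmetric, with Dirichlet form $\mathcal E_k(f)=\frac12\int|\nabla f|^2d\mu_k$. For $t>0$ the law of $Y(t)$ is equivalent to $\mu_k$. The construction is in Albeverio *et al.* (2003). Non-explosion follows from the finiteness of $\mu_k$, since cut-off functions have energy tending to 0 (Fukushima *et al.* (2011), section 1.6). Uniqueness and equivalence follow from Girsanov's theorem.

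The *sampler* $X(t)$ follows (2), jumps with intensity $q$ to a point drawn from $Q$, and starts afresh. It is killed at the limit $\zeta$ of its jump times, and *explodes* if $\zeta<\infty$. Let $P_t$ be its sub-Markov transition kernel. We say that the sampler *converges* if

$$\|P_t(x,\cdot)-\mu\|_{TV}\to0\quad\text{as }t\to\infty,\text{ for every }x\in\mathcal X.$$

This implies that $\zeta=\infty$ and that $\mu$ is the unique invariant probability. The sampler is *balanced* if $\nu Q=\nu$, which is equation (18) of Grenander and Miller (1994).

Let $S_tf(x)=E_x[\exp\{-\int_0^tq(Y(s))ds\}f(Y(t))]$. This kernel is $\mu$-symmetric, and $S_t(x,\cdot)$ is equivalent to $\mu_k$ for $x\in\mathcal X_k$ and $t>0$. From $S_t1+\int_0^tS_sq\,ds=1$ and symmetry,

$$\mu=\mu S_t+\int_0^t\nu S_s\,ds. \tag{3}$$

Decomposing a path at its last jump gives

$$P_t=S_t+\int_0^tP_s\,qQ\,S_{t-s}\,ds. \tag{4}$$

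### 2.2. Flux and Mixing

The *flux* is the matrix

$$F(k,l)=\int_{\mathcal X_k}q(x,\mathcal X_l)\,\mu(dx),\qquad F(k)=\sum_lF(k,l)=\nu(\mathcal X_k).$$

The sampler is *connected* if every model can be reached from every other along positive entries of $F$. A non-negative matrix with this property, whose $k$th row and column sums are equal and finite for each $k$, will be called a *connected circulation*. The flux of a balanced, connected sampler is one. The *flux chain* is the Markov chain on $K$ with transition probabilities $F(k,l)/F(k)$.

By the ergodic theorem and the absolute continuity of $Y(1)$, we have $\int_0^\infty q(Y(s))ds=\infty$ almost surely from every point. So the next jump always occurs. Let $Z_n$ be the state just after the $n$th jump, with $Z_0=X(0)$, and let $Z_n'$ be the state just before the following jump. The kernel from $Z_n$ to $Z_n'$ is

$$Rf=\int_0^\infty S_t(qf)\,dt .$$

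It is $\nu$-symmetric, and $R(x,\cdot)$ is equivalent to $\nu_k$ for $x\in\mathcal X_k$. The chain $(Z_n)$ has kernel $M=RQ$. Hence

$$M(x,\cdot)\text{ is equivalent to }\nu_kQ\text{ for every }x\in\mathcal X_k. \tag{5}$$

We call $\theta\in[0,1]^K$ a *mixing sequence* for the sampler if, for each $k$,

$$\|Rf\|_{L^2(\nu_k)}\le(1-\theta_k)\|f\|_{L^2(\nu_k)}\quad\text{whenever }\int f\,d\nu_k=0. \tag{6}$$

The zero sequence always qualifies. Better ones come from Poincaré inequalities.

*Lemma 1.* If $q\le\bar q_k$ on $\mathcal X_k$ and the diffusion (2) has spectral gap at least $\lambda_k>0$, then (6) holds with $\theta_k=\lambda_k/(\lambda_k+\bar q_k)$.

*Proof.* It suffices to treat bounded $f$. Put $g=Rf$. Since $g-S_tg=\int_0^tS_s(qf)ds$, we have $(q-L)g=qf$ in $L^2(\mu_k)$, where $L$ is the generator of (2). Thus $\|g\|^2+\mathcal E_k(g)\le\|f\|\|g\|$, with norms in $L^2(\nu_k)$. As $g$ has $\nu_k$-mean 0,

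$$\|g\|^2=\min_c\int(g-c)^2d\nu_k\le(\bar q_k/\lambda_k)\,\mathcal E_k(g).$$

The two inequalities give (6). ∎

### 2.3. Leaks

Fix a reference model $o\in K$. For a finite measure $\beta$ on the line define

$$U_\beta(c)=\int(b-c)_+\,\beta(db),\qquad V(\beta)=\min_m\int(b-m)^2\,\beta(db).$$

Let $F$ be a connected circulation and $\theta\in[0,1]^K$. Consider measures $\beta_{kl}$ on $[0,1]$ of total mass $F(k,l)$, and put

$$\beta_k^+=\sum_l\beta_{kl},\qquad\beta_k^-=\sum_l\beta_{lk},\qquad\Delta_k=\int_0^1|U_{\beta_k^+}(c)-U_{\beta_k^-}(c)|\,dc .$$

The family $(\beta_{kl})$ is a *leak* for $(F,\theta)$ if, for some $j>0$,

$$\int b\,d\beta_k^+-\int b\,d\beta_k^-=j\,1_{\{k=o\}},\qquad k\in K, \tag{7}$$

and

$$\sum_{k\ne o}\{\Delta_k+\theta_kV(\beta_k^-)\}<\infty. \tag{8}$$

One may picture the flux along each edge as divided into streams that carry a dye at different concentrations $b$. By (7), dye is injected at $o$ and conserved elsewhere. In (8), the first term is a charge for changing the distribution of concentrations. The second is a charge for keeping unequal concentrations side by side in a model that mixes them.

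Since $\int b^2d\beta=2\int_0^1U_\beta(c)\,dc$ for measures on $[0,1]$, we have $|V(\beta_k^+)-V(\beta_k^-)|\le2\Delta_k$ for $k\neq o$. So $\beta_k^+$ may replace $\beta_k^-$ in (8).

### 2.4. Related Work

Green (1995) developed trans-dimensional sampling in discrete time, where explosion cannot occur. Qin (2023) gave conditions for geometric convergence in that setting, and Gagnon and Doucet (2021) proposed non-reversible moves between nested models. In continuous time, the jump-move theory of Lavancier *et al.* (2022) assumes a bounded intensity, and the recent jump-mediated sampler of Li *et al.* (2026) has one. Xi and Zhu (2017) treated countably many regimes under growth and Lyapunov conditions.

For countable chains, Miller (1963) related the validity of the balance equations to recurrence of the jump chain. Theorem 1 below adapts that result and is preparatory. Finiteness of the total flux $\int q\,d\mu$ is a known sufficient condition for non-explosion of pure jump processes; see Anderson *et al.* (2018) and Livingstone *et al.* (2025).

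Under detailed balance there are the cut test of Nash-Williams (1959), the flow test of Lyons (1983) and, for jump-diffusions, the results of Masamune *et al.* (2012). Without it, Gaudillière and Landim (2014) and Slowik (2012) obtained variational formulae for capacities. The former deduced recurrence from that of the symmetrized chain under restrictions on the antisymmetric part, such as a sector condition. Hermon (2017) compared the non-backtracking walk with the simple walk. We do not restrict the antisymmetric part. To our knowledge the leak criterion, its sharpness, condition (1) and corollary 2 are new.

Several tools are borrowed. Lemma 3 is a version of the non-reversible Thomson principle just cited, combined with an $L^1$ cut-off argument of the kind used by Stannat (1999). The quantity $\Delta_k$ is the second Zolotarev distance, whose relation to common upper bounds in convex order is studied by Bołbotowski and Bouchitté (2024). Diffusions with linear drift and a prescribed marginal appear in Bibby *et al.* (2005), and inequality (14) goes back to Klaassen (1985). The urn flow of Section 4.2 is from Levin and Peres (2010).

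## 3. CONVERGENCE OF JUMP-DIFFUSION SAMPLING

Define the escape flux

$$j_*=\int_{\mathcal X_o}P_x(Z_n\notin\mathcal X_o\text{ for all }n\ge1)\,\nu(dx).$$

The first theorem reduces convergence to the vanishing of $j_*$. The second, our main result, says exactly when $F$ and $\theta$ force it to vanish.

*Theorem 1.* Under (A1) and (A2), a sampler converges if and only if it is balanced and connected and $j_*=0$. If it is balanced and connected and $j_*>0$, it explodes almost surely from every point.

*Theorem 2.* Let $F$ be a connected circulation and let $\theta\in[0,1]^K$.

(a) If $(F,\theta)$ has no leak, then every balanced sampler that satisfies (A1) and (A2), with flux $F$ and mixing sequence $\theta$, converges.

(b) Suppose that $(F,\theta)$ has a leak and that $\theta_k<1$ for all $k$. Prescribe any dimensions $n(k)\ge1$ and any positive model probabilities $\pi_k$. Then there is a balanced sampler with these dimensions and probabilities, flux $F$ and mixing sequence $\theta$, which explodes almost surely from every point. Its potentials are smooth and its total intensity is constant on each model.

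### 3.1. Excursions and Currents

In this subsection the sampler is balanced, so that $\nu M=\nu$. Give $(Z_0,Z_0',Z_1)$ the $\sigma$-finite law

$$\mathbf P=\nu(dx)\,R(x,dx')\,Q(x',dy).$$

All three marginals equal $\nu$. With $Q^*$ the adjoint of $Q$, conditional expectations under $\mathbf P$ satisfy

$$\mathbf E\{f(Z_0)\mid Z_0'\}=Rf(Z_0'),\qquad \mathbf E\{f(Z_0')\mid Z_1\}=Q^*f(Z_1).$$

Let $h_0=1_{\mathcal X_o}$. Let $h_{n+1}$ equal 1 on $\mathcal X_o$ and $Q^*Rh_n$ elsewhere. By induction the $h_n$ are $\nu$-integrable, and they increase to a limit $h\le1$. The measure $h\nu$ is the occupation measure of the chain started from $\nu_o$, up to but excluding its first return to $\mathcal X_o$. Therefore

$$h=1\text{ on }\mathcal X_o,\qquad h=Q^*Rh\text{ off }\mathcal X_o,\qquad\int_{\mathcal X_o}Q^*Rh\,d\nu=F(o)-j_*. \tag{9}$$

The distribution of the point of return has density $Q^*Rh\le1$ with respect to $\nu_o$.

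*Lemma 2.* With $b=Rh(Z_0')$,

$$\int\{h(Z_0)-b\}^2d\mathbf P+\int\{b-Q^*Rh(Z_1)\}^2d\mathbf P\le F(o).$$

*Proof.* Replace $h$ by $h_n\in L^2(\nu)$. Conditional expectations are orthogonal projections, so the left-hand side becomes

$$\|h_n\|^2-\|Q^*Rh_n\|^2\le\|h_n\|^2-\|h_{n+1}\|^2+F(o)\le F(o).$$

Now apply Fatou's lemma. ∎

*Lemma 3.* Let $\xi=g(Z_0)+\varphi$, where $g$ is bounded and $\varphi\in L^2(\mathbf P)$, possibly on an extension of the measure space. Suppose that

$$\mathbf E(\xi\mid Z_0=x)=\mathbf E(\xi\mid Z_1=x)\quad\text{for }\nu\text{-almost all }x\notin\mathcal X_o,$$

and that

$$j=\int_{\{Z_0\in\mathcal X_o\}}\xi\,d\mathbf P-\int_{\{Z_1\in\mathcal X_o\}}\xi\,d\mathbf P>0.$$

Then $j_*>0$.

*Proof.* Let $A\subset K$ be finite and contain $o$. Let $f(x)$ be the probability that $(Z_n)_{n\ge0}$, started at $x$, visits $\mathcal X_o$ before any model outside $A$. Then $f=1$ on $\mathcal X_o$ and $f=0$ on the models outside $A$. As $A\uparrow K$,

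$$c_A=\int_{\mathcal X_o}(1-Mf)\,d\nu\ \downarrow\ j_*.$$

The function $f-Mf$ is non-negative on $\mathcal X_o$, zero on the other models of $A$, and non-positive elsewhere. Its $\nu$-integral is 0. Consequently

$$\|f-Mf\|_{L^1(\nu)}=2c_A,\qquad\int\{f(Z_0)-f(Z_1)\}^2d\mathbf P=2\int f(f-Mf)\,d\nu=2c_A.$$

The hypotheses now give

$$j=\int\xi\{f(Z_0)-f(Z_1)\}\,d\mathbf P\le2c_A\|g\|_\infty+(2c_A)^{1/2}\|\varphi\|_2 .$$

Hence $c_A$ cannot tend to 0. ∎

Both lemmas apply to the flux chain, which is the chain $(Z_n)$ of a sampler whose models are single points.

### 3.2. Convergence or Explosion

*Proof of theorem 1.* Suppose that the sampler converges. By (5) it only makes transitions with $F(k,l)>0$, so it is connected. Integrate (4) against the invariant measure $\mu$ and compare with (3), to obtain

$$\frac1t\int_0^t\nu QS_s\,ds=\frac1t\int_0^t\nu S_s\,ds .$$

For bounded continuous $f$ we have $S_sf\to f$ pointwise as $s\to0$. Taking $f=1_{\mathcal X_k}$, Fatou's lemma shows that $\nu Q(\mathcal X_k)\le F(k)<\infty$. Dominated convergence then gives $\nu Qf=\nu f$ for all such $f$ supported in one model. So the sampler is balanced.

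From now on let the sampler be balanced and connected. We record three facts.

(i) We have $\mu P_t\le\mu$. This holds for the contribution of paths with no jump. By (3), (4) and balance, it passes from paths with at most $n$ jumps to paths with at most $n+1$.

(ii) For $t>0$, $P_t(x,\cdot)$ is equivalent to $\mu$. Absolute continuity is immediate from (4). Also $\mu_k\ll P_t(x,\cdot)$ for all $t>0$ when $x\in\mathcal X_k$, and (4) carries this property from $k$ to $l$ whenever $F(k,l)>0$.

(iii) If there is no explosion from any point, the sampler converges. Indeed (i) then makes $\mu$ invariant. Doob's theorem states that a Markov kernel with an invariant probability and mutually equivalent transition laws converges to that probability in total variation from every point (see Kulik and Scheutzow (2015)). Apply it to $P_1$, and note that the distance to $\mu$ is non-increasing in $t$.

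Let $j_*=0$. By (9), $Q^*Rh=1$ almost everywhere on $\mathcal X_o$. So the chain started from $\nu_o/F(o)$ returns to $\mathcal X_o$ infinitely often, each time with that same law. The holding times $T_1,T_2,\dots$ at these visits are positive and identically distributed. Thus

$$P(T_n>\varepsilon\text{ infinitely often})\ge P(T_1>\varepsilon)\to1\quad\text{as }\varepsilon\to0,$$

and $\zeta=\infty$ almost surely. The function $v(x)=P_x(\zeta<\infty)$ therefore vanishes somewhere, and it satisfies $v=Mv$. By (5), if $v$ vanishes at one point of $\mathcal X_k$, it vanishes on all of $\mathcal X_k$ and at some point of each $\mathcal X_l$ with $F(k,l)>0$. Hence $v\equiv0$, and (iii) applies.

Finally suppose that $P_x(\zeta=\infty)>0$ for some $x$. We show that $j_*=0$. By (ii), $P_\mu(\zeta=\infty)>0$. By (i), $\mu P_t$ then decreases to a non-zero invariant measure, which by (ii) is equivalent to $\mu$. Invariance forces $P_t1=1$ almost everywhere. Hence $P_{s+t}1=P_s1$ everywhere for $s>0$, and letting $s\to0$ excludes explosion from every point. By (iii) the stationary process is ergodic, so it visits both $\mathcal X_o$ and its complement at arbitrarily large times. Since $\nu\ll\mu$, we obtain $j_*=0$. ∎

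### 3.3. From Explosion to a Leak

*Proof of theorem 2, part (a).* Suppose that such a sampler does not converge, so that $j_*>0$. Let $\beta_{kl}$ be the distribution of $b=Rh(Z_0')$ under $\mathbf P$ restricted to $\{Z_0\in\mathcal X_k,\ Z_1\in\mathcal X_l\}$. Its mass is $F(k,l)$. Moreover

$$\int b\,d\beta_k^+=\int h\,d\nu_k,\qquad\int b\,d\beta_k^-=\int Q^*Rh\,d\nu_k,$$

so (9) gives (7) with $j=j_*$.

Fix $k\ne o$, and let $\eta_k$ be the distribution of $h$ under $\nu_k$. On $\{Z_1\in\mathcal X_k\}$ we have $h(Z_1)=\mathbf E(b\mid Z_1)$. On $\{Z_0\in\mathcal X_k\}$ we have $b=\mathbf E\{h(Z_0)\mid Z_0'\}$. Jensen's inequality gives

$$U_{\beta_k^-}\ge U_{\eta_k}\ge U_{\beta_k^+}.$$

Therefore

$$2\Delta_k=V(\beta_k^-)-V(\beta_k^+)=\int_{\{Z_1\in\mathcal X_k\}}\{b-h(Z_1)\}^2d\mathbf P+\int_{\{Z_0\in\mathcal X_k\}}\{h(Z_0)-b\}^2d\mathbf P .$$

By lemma 2, $\sum_{k\ne o}2\Delta_k\le F(o)$. By (6),

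$$V(\beta_k^+)\le(1-\theta_k)^2V(\eta_k)\le(1-\theta_k)V(\beta_k^-),$$

so $\theta_kV(\beta_k^-)\le2\Delta_k$. This proves (8), and $(\beta_{kl})$ is a leak. ∎

### 3.4. From a Leak to an Explosive Sampler

*Proof of theorem 2, part (b).* We first take $n(k)=1$. The co-ordinate in each model will be a noisy record of the concentration $b$.

*Step 1: the posterior and the jumps.* For $k\ne o$ the measures $\beta_k^\pm$ have the same mass and the same mean $m_k$. The function $\max(U_{\beta_k^+},U_{\beta_k^-})$ is convex, equals $F(k)(m_k-c)$ for $c\le0$, and vanishes for $c\ge1$. It is therefore the function $U$ of a measure on $[0,1]$ with mass $F(k)$ and mean $m_k$. Let $\gamma_k$ be the convolution of this measure with $N(0,\varepsilon_k^2)$, where $\varepsilon_k>0$ and $\sum F(k)\varepsilon_k^2<\infty$. Then $\gamma_k$ dominates both $\beta_k^\pm$ in convex order, and

$$0\le V(\gamma_k)-V(\beta_k^-)\le2\Delta_k+F(k)\varepsilon_k^2 .$$

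By (8),

$$\sum_{k\ne o}\{V(\gamma_k)-V(\beta_k^-)\}<\infty,\qquad\sum_{k\ne o}\theta_kV(\gamma_k)<\infty. \tag{10}$$

Replace any zero $\theta_k$ by numbers in $(0,1)$ small enough to preserve (10). This only strengthens (6).

Strassen's (1965) theorem states that two measures in convex order are joined by a mean-preserving Markov kernel. So there are kernels $\kappa_k^\pm$ with

$$\beta_k^\pm\kappa_k^\pm=\gamma_k,\qquad\int x\,\kappa_k^\pm(b,dx)=b\qquad(k\ne o). \tag{11}$$

For the reference model take $\gamma_o=F(o)N(0,1)$ and $\kappa_o^\pm(b,\cdot)=N(0,1)$.

Set $\mu_k=\pi_k\gamma_k/F(k)$, and let $q$ equal $q_k=F(k)/\pi_k$ on $\mathcal X_k$, so that $\nu_k=\gamma_k$. Define $Q$ by disintegrating

$$\nu(dx')\,Q(x',dy)=\int\beta_{kl}(db)\,\kappa_k^+(b,dx')\,\kappa_l^-(b,dy)\quad\text{on }\mathcal X_k\times\mathcal X_l. \tag{12}$$

Summed over $k$ and $l$, the right-hand side has both marginals equal to $\nu$. So the jumps are balanced and have flux $F$.

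*Step 2: the diffusion.* Fix a model and drop its index. Let $p$ be the probability density proportional to $\gamma$, let $m$ be its mean, and put

$$\tau(x)=\frac1{p(x)}\int_x^\infty(y-m)\,p(y)\,dy .$$

This function is smooth and positive. It is also bounded. Indeed $p$ is a mixture of $N(b,\varepsilon^2)$ densities with $b\in[0,1]$, and $m\in[0,1]$. The bound on Mills's ratio gives $\tau\le\varepsilon^2+\varepsilon(\pi/2)^{1/2}$ for $x\ge1$, and symmetrically for $x\le0$.

Let $\lambda=q\theta/(1-\theta)$ and consider

$$dx(t)=-\lambda\{x(t)-m\}\,dt+[2\lambda\tau\{x(t)\}]^{1/2}\,dW(t). \tag{13}$$

Its generator is $f\mapsto\lambda p^{-1}(p\tau f')'$. Since $\tau$ is bounded, $z=\int_0^x(2\lambda\tau)^{-1/2}$ is a smooth change of co-ordinate mapping $\mathbb R$ onto $\mathbb R$. In the co-ordinate $z$, equation (13) is the Langevin equation (2), with $\exp(-H_k)$ the smooth density of $\mu_k$. We take $z$ as the Euclidean co-ordinate of the model but continue to calculate with $x$.

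By the Cauchy–Schwarz inequality and Fubini's theorem,

$$\operatorname{var}_p(f)\le\iint_{x<y}(y-x)\Big\{\int_x^yf'(s)^2ds\Big\}p(x)p(y)\,dx\,dy=\int f'(s)^2\tau(s)p(s)\,ds. \tag{14}$$

The spectral gap is thus at least $\lambda$, and lemma 1 gives (6).

Equation (13) also gives $E_x\{x(t)\}=m+e^{-\lambda t}(x-m)$. The holding time is exponential with rate $q$. So $R$ maps the function $x$ to

$$r(x)=m+(1-\theta)(x-m). \tag{15}$$

*Step 3: the current.* Write $(Z_0,Z_0',Z_1)=(x,x',y)$, with $x,x'\in\mathcal X_k$ and $y\in\mathcal X_l$. Extend $\mathbf P$ to carry the variable $b$ of (12), keeping $x$ conditionally independent of $(b,y)$ given $x'$. Define $\xi=b+\xi_1+\xi_2$, where

$$\xi_1=1_{\{k\ne o\}}\Big\{x'-b+\frac{x-r_k(x')}{2-\theta_k}\Big\},\qquad\xi_2=1_{\{l\ne o\}}(y-b).$$

By (11), (12), (15) and the symmetry of $R$,

$$\mathbf E(\xi_1\mid k,l,b,y)=0,\qquad\mathbf E(\xi_2\mid k,l,b,x,x')=0. \tag{16}$$

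Hence $\mathbf E(\xi\mid Z_1)=y$ when $l\ne o$. When $k\ne o$,

$$\mathbf E(\xi\mid Z_0)=r_k(x)+\frac{1-(1-\theta_k)^2}{2-\theta_k}\,(x-m_k)=x .$$

So the two conditional expectations in lemma 3 agree off $\mathcal X_o$. By (16), the integrals of $\xi$ over $\{k=o\}$ and $\{l=o\}$ are $\int b\,d\beta_o^+$ and $\int b\,d\beta_o^-$. Their difference is $j>0$.

Let $g(x)$ be the point of $[0,1]$ nearest to $x$. On $\{k\ne o\}$,

$$\xi-g(x)=\{x-g(x)\}+(x'-x)+\frac{x-r_k(x')}{2-\theta_k}+\xi_2 .$$

The squared $L^2(\mathbf P)$-norms of the four terms are at most

$$\sum_{k\ne o}F(k)\varepsilon_k^2,\qquad2\sum_{k\ne o}\theta_kV(\gamma_k),\qquad2\sum_{k\ne o}\theta_kV(\gamma_k),\qquad\sum_{l\ne o}\{V(\gamma_l)-V(\beta_l^-)\}.$$

The middle two bounds follow from (15). The last follows from (11) and holds on the whole space. All four are finite, by the choice of $\varepsilon_k$ and (10). The set $\{k=o\}$ has finite measure, and there $\xi-g(x)-\xi_2$ is bounded. Thus $\xi-g(Z_0)\in L^2(\mathbf P)$. Lemma 3 gives $j_*>0$, and theorem 1 gives almost sure explosion.

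For $n(k)>1$, append independent $N\{0,1/(2\lambda_k)\}$ co-ordinates, redrawn at each jump. Their Langevin diffusion has spectral gap $\lambda_k$, so (6) persists by lemma 1. Balance, the flux and the motion of the first co-ordinate are unchanged. ∎

### 3.5. No Mixing and Uniform Mixing

The two extreme assumptions on $\theta$ lead to simple tests on any model graph. Write $F(A,B)=\sum_{k\in A,\,l\in B}F(k,l)$.

*Corollary 1.* Under (A1) and (A2), a balanced, connected sampler converges if

$$\inf\{F(A,K\setminus A):\ A\text{ finite},\ o\in A\}=0. \tag{17}$$

In particular it converges if $\int q\,d\mu<\infty$. Every connected circulation that violates (17) is the flux of an explosive balanced sampler.

*Corollary 2.* Under (A1) and (A2), suppose that a balanced, connected sampler has a mixing sequence with $\inf_k\theta_k>0$. Then it converges if and only if its flux chain is recurrent. The flux chain need not be reversible.

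*Proof of corollary 1.* Summing (7) over $A$ shows that any leak has $j\le F(A,K\setminus A)$, so (17) excludes leaks. If $\sum F(k)<\infty$, then

$$F(A,K\setminus A)=F(K\setminus A,A)\le\sum_{k\notin A}F(k)\to0\quad\text{as }A\uparrow K.$$

Now let the infimum in (17) be $j>0$. For finite $A\ni o$, apply the max-flow min-cut theorem (Ford and Fulkerson, 1956) with $K\setminus A$ merged into one sink. It gives a matrix $0\le G_A\le F$ with net outflow $j$ at $o$ and 0 elsewhere in $A$. Take an entrywise limit $G$ along a sequence $A\uparrow K$. By dominated convergence, $G$ has net outflow $j1_{\{k=o\}}$ at every $k$. The measures

$$\beta_{kl}=G(k,l)\,\delta_1+\{F(k,l)-G(k,l)\}\,\delta_0$$

satisfy (7) and have $\Delta_k=0$ for $k\ne o$. They form a leak for $(F,0)$, and theorem 2(b) applies. ∎

*Proof of corollary 2.* If the sampler does not converge, there is a leak, and $\inf\theta_k>0$ gives $\sum V(\beta_k^+)<\infty$. Give $(k,l,b)$ the law $\beta_{kl}(db)$. Then $b$ differs from the mean of $\beta_k^+$ by a square integrable function. Lemma 3, applied to the flux chain with $\xi=b$, shows that this chain is transient.

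Conversely, let the flux chain be transient, with escape flux $j>0$. Let $g$ be its function $h$ from (9), regarded as a function on $\mathcal X$ that is constant on models. Put $u=Q^*g-g$ off $\mathcal X_o$ and $u=0$ on $\mathcal X_o$. By (9) for the flux chain, $u$ has mean 0 under each $\nu_k$. By Jensen's inequality and lemma 2 for the flux chain,

$$\|u\|_{L^2(\nu)}^2\le\sum_k\sum_{l\ne o}F(k,l)\{g(k)-g(l)\}^2\le F(o).$$

By (6), the series $w=\sum_{n\ge0}R^{2n}u$ converges in $L^2(\nu)$. Let

$$\xi=g(Z_0)+w(Z_0)-Rw(Z_0').$$

Then $\mathbf E(\xi\mid Z_0)=(g+u)(Z_0)$ and $\mathbf E(\xi\mid Z_1)=Q^*g(Z_1)$. These functions agree off $\mathcal X_o$, and their integrals over $\mathcal X_o$ differ by $j$. By lemma 3 and theorem 1 the sampler explodes. ∎

## 4. APPLICATION TO BIRTHS AND DEATHS OF OBJECTS

### 4.1. One Type of Object

Let $K=\{0,1,\dots\}$ and $o=0$, and suppose that $F(k,l)=0$ for $|k-l|>1$. This allows births, deaths, splits, merges and jumps within a model. For a connected circulation, $F(k,k+1)=F(k+1,k)=F_k>0$.

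*Theorem 3.* For such a circulation and $\theta\in[0,1]^K$, the following are equivalent:

(i) $(F,\theta)$ has a leak;

(ii) there are numbers $s_k\ge1/F_k$ with $\sum_k(|s_{k+1}-s_k|+\theta_ks_k)<\infty$;

(iii) the series in (1) converges.

Hence, under (A1) and (A2), condition (1) implies that every balanced sampler with flux $F$ and mixing sequence $\theta$ converges. If all $\theta_k<1$, it is also necessary for that conclusion.

*Proof.* *(i) implies (ii).* Put $\Psi_k=U_{\beta_{k,k+1}}-U_{\beta_{k+1,k}}$. Summing (7) gives $\Psi_k(0)=j$, and clearly $\Psi_k(1)=0$. Both functions $U$ have slopes in $[-F_k,0]$, so $|\Psi_k'|\le F_k$. Measure the distance from $\Psi_k$ to a step function by

$$\rho_k=\min_{0\le m\le1}\int_0^1|\Psi_k(c)-j1_{\{c<m\}}|\,dc .$$

First, $\Psi_k$ passes from $j$ to 0 at bounded speed, so

$$\rho_k\ge\frac1{F_k}\int_0^1\min(|\Psi_k|,|j-\Psi_k|)\,|\Psi_k'|\,dc\ge\frac{j^2}{4F_k}.$$

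Secondly, for $k\ge1$ we have $\Psi_k-\Psi_{k-1}=U_{\beta_k^+}-U_{\beta_k^-}$, so

$$|\rho_k-\rho_{k-1}|\le\Delta_k .$$

Thirdly, the two measures that define $\Psi_k$ have equal mass, so

$$\Psi_k(c)-j=\int(c-b)_+\,d(\beta_{k,k+1}-\beta_{k+1,k}).$$

For $k\ge1$ let $m$ be the common mean of $\beta_k^\pm$. Use the last identity for $c<m$ and the definition of $\Psi_k$ for $c\ge m$. Integration over $c$ gives

$$\rho_k\le\frac12\int(b-m)^2\,d(\beta_{k,k+1}+\beta_{k+1,k})\le\frac12\{V(\beta_k^+)+V(\beta_k^-)\}.$$

By these three estimates and (8), $s_k=4\rho_k/j^2$ satisfies (ii).

*(ii) implies (i).* The sequence $s_k$ is bounded. Put $j=1/\sup_k s_k$ and $t_k=js_k\le1$. Let $\beta_{k,k+1}$ have mass $1/s_k$ at $t_k$, and place all the remaining flux, on this and every other edge, at 0. Then (7) holds and $U_{\beta_{k,k+1}}(c)=j(1-c/t_k)_+$ on $[0,1]$. For $k\ge1$ it follows that

$$\Delta_k=\tfrac12\,j\,|t_k-t_{k-1}|,\qquad V(\beta_k^+)\le jt_k, \tag{18}$$

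which gives (8).

*(iii) implies (ii).* On each block $B_i$ let $s_k$ equal $\sup_{l\in B_i}1/F_l$. The blocks are intervals, and the $\theta_k$ in a block sum to at most 2. So each of the two sums in (ii) is at most twice the series in (1).

*(ii) implies (iii).* If $\sum\theta_k<\infty$, there are finitely many non-empty blocks, and $1/F_k\le\sup_l s_l<\infty$. Otherwise all blocks are finite, and those with $i\ge1$ are non-empty. For $i\ge1$, the $\theta_k$ in $I_i=B_i\cup B_{i+1}$ then sum to at least 1. Hence

$$\sup_{k\in B_i}\frac1{F_k}\le\min_{k\in I_i}s_k+\sum_{k\in I_i}|s_{k+1}-s_k|\le\sum_{k\in I_i}(\theta_ks_k+|s_{k+1}-s_k|).$$

Each $k$ lies in at most two of the $I_i$, so summing over $i$ proves (iii).

The last two assertions follow from theorem 2. ∎

*Remark 1.* Suppose that the death rate in model $k$ is at most $Ck$. Then $F_{k-1}\le Ck\pi_k$. Since $\sum\pi_k<\infty$, we have $\inf F_k=0$. So a balanced, connected birth–death sampler of this kind converges under (A1) and (A2) alone, even if the posterior number of objects has infinite mean.

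*Remark 2.* The blocks in (1) cannot be dispensed with. Take $\theta_k=1/(k+2)$. Let $F_k=1$ when $k$ is a power of 2, and $F_k=(k+1)^2$ otherwise. Then $\inf F_k>0$ and $\sum\theta_k/F_k<\infty$, so neither the cut test nor the obvious weighted form of the Nash-Williams test is met. Nevertheless (1) holds, because infinitely many blocks contain a power of 2.

### 4.2. Several Types of Object

With $d$ types of object the models are indexed by $K=\{0,1,\dots\}^d$. Take $o=0$, write $|k|=k_1+\dots+k_d$, and let $e_1,\dots,e_d$ be the unit vectors. The symbol $\asymp$ means that a ratio lies between two positive constants.

*Theorem 4.* Let $F$ be symmetric, with finite entries, and with off-diagonal entries only between nearest neighbours. Suppose that, for some real $\alpha$ and some $\sigma\ge0$,

$$F(k,k+e_i)\asymp(1+|k|)^\alpha,\qquad\theta_k\asymp(1+|k|)^{-\sigma},\qquad\theta_k<1 .$$

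Then all balanced samplers that satisfy (A1) and (A2), with flux $F$ and mixing sequence $\theta$, converge if and only if

$$\alpha+d<1\quad\text{or}\quad\alpha+\sigma+d\le2 .$$

*Proof.* The total flux from level $|k|=n$ to level $n+1$ is $C_n\asymp(n+1)^{\alpha+d-1}$.

Suppose that there is a leak. Then $j\le C_n$ for every $n$, so $\alpha+d\ge1$. With $m_k$ the common mean of $\beta_k^\pm$, equation (7) and the symmetry of $F$ give, for $n\ge1$,

$$j=\sum_{|k|=n}\sum_i\int(b-m_k)\,d(\beta_{k,k+e_i}-\beta_{k+e_i,k}).$$

By the Cauchy–Schwarz inequality,

$$j^2\le2C_n\sum_{|k|=n}\{V(\beta_k^+)+V(\beta_k^-)\}.$$

Condition (8) forces $\sum n^{-\sigma}/C_n<\infty$, that is, $\alpha+\sigma+d>2$.

Conversely, let $\alpha+d\ge1$ and $\alpha+\sigma+d>2$. Start Pólya's urn with one ball of each of $d$ colours. The counts of added balls trace a path in $K$ whose position at time $n$ is uniform on level $n$. An edge $e$ from level $n$ to level $n+1$ is therefore used with probability $p_e=O\{(n+1)^{1-d}\}$.

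Put $t_n=(n+1)^{1-d-\alpha}\le1$. On such an edge place mass $jp_e/t_n$ at $t_n$, and place all other flux at 0. This is possible for sufficiently small $j>0$, and (7) holds. As in (18), for $n\ge1$,

$$\sum_{|k|=n}\Delta_k=\tfrac12\,j\,|t_n-t_{n-1}|,\qquad\sum_{|k|=n}V(\beta_k^+)\le jt_n .$$

Since $t_n$ is non-increasing and $\sum n^{-\sigma}t_n<\infty$, this is a leak. Theorem 2 completes the proof. ∎

*Remark 3.* Scenes of membranes and mitochondria have $d=2$. With equal flux on all edges, convergence is then guaranteed only for $\sigma=0$. With one type of object it is guaranteed for all $\sigma\le1$.

## 5. DISCUSSION

A bounded intensity has finite total flux, so corollary 1 contains the convergence theorem of Grenander and Miller (1994). It also shows that global Lipschitz continuity of the drift, and continuity and locality of the jumps, are unnecessary. The finer criteria matter when the total flux is infinite, as in Section 1.1.

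Theorem 2 is exact for the class of samplers that share $F$ and $\theta$. A leak shows that some member of the class explodes, and a particular member may still converge. For an individual sampler the exact condition is that of theorem 1, which corollary 2 makes explicit under uniform mixing. None of these results gives a rate of convergence.

The proofs of theorem 1 and theorem 2(a) use only that the motion within a model is continuous, non-explosive and symmetric, with transition laws equivalent to $\mu_k$. They therefore apply equally to smooth Langevin diffusions on compact connected Lie groups, such as those that describe orientations.

## 6. CONCLUSION

Under local assumptions, explosion is the only way in which a balanced, connected jump-diffusion sampler can fail to converge. The absence of a leak is the weakest condition on the flux and on mixing bounds $\theta_k<1$ that excludes it. For nested models it can be checked from the series (1), which uses only the smallest flux in each block.
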